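# Pooled Dictionary Learning Copies a Single Subject, Even among Quadratically Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictionary learned from the pooled signals of many subjects is usually regarded as a compromise among them. We ask how many subjects are needed before this is so. Each of $N$ equally weighted subjects has its own random orthonormal dictionary in $\mathbb R^p$, with Bernoulli–Gaussian coefficients of mean sparsity $s=\theta p$. We prove that while $N/s^2$ stays below $3\pi^2/(32(1+\sqrt\theta)^2)$, every global minimizer of the pooled $l_1$ loss copies one subject's dictionary. The copy is exact among orthogonal dictionaries and has Frobenius error $O(p^{-1}\log^5p)$ among all complete dictionaries. For $\theta\le0.03$ we find the sharp threshold at which this error ceases to be zero. Once $N/s^2$ exceeds $4/3$, every global minimizer is at distance of order $\sqrt p$ from every subject.

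## 1. Introduction

Sparse coding represents a signal by a few atoms of a dictionary, which is normally learned from examples. Since one subject seldom supplies enough examples, the data of many subjects are often pooled to train a global dictionary.

Identifiability theory mostly treats a single source. The generating dictionary is at or near a local minimum under the conditions of [2–4]. It can be the only sharp local minimum and still fail to be a global one [5]. Global landscapes for finding one atom at a time are studied in [6, 7].

For mixed sources, Ye et al. [1] proved that close reference dictionaries have a local minimum of the pooled loss near all of them. They interpret the global dictionary as keeping what subjects share and discarding what is individual. Liang et al. [8] separate shared from private atoms by matching separately learned dictionaries. The nearest global result we know is by Tsakiris and Vidal [9]. For data on several hyperplanes, they show that the $l_1$ minimizer on the sphere is one of the normals if one hyperplane dominates, and also for certain special arrangements. Work on overcomplete quartic objectives [10–12] locates single components approximately. None of these results determines a globally optimal dictionary for a mixture with no dominant source.

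The interpretation in [1] suggests a question: *how many subjects must be pooled before the optimal dictionary stops belonging to one of them?* We answer it, up to a constant factor, for unrelated subjects.

(i) Up to a constant times $s^2$ subjects, the optimum copies one of them, although that subject supplies only a fraction $1/N$ of the data.

(ii) For small $\theta$, near-perfect copying persists in a range where the subjects' dictionaries are not even local minima.

(iii) Beyond $4s^2/3$ subjects, the optimum is far from all of them.

We split the loss into conical wells at the $Np$ atoms and a smooth quartic background. The scale $Np\asymp p^3$ is familiar from quartic associative memories [13]. We compare the background with a Gaussian field by adapting the interpolation of Chatterjee [14] and Nourdin, Peccati, and Viens [15] to Haar measure. An inequality for Gaussian maxima over the orthogonal group then shows when the wells prevail.

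## 2. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The columns of $U$ are $u_j$, and scalar functions act entrywise. Put $\ell=\log p$.

Positive constants $c,C$ depend only on the parameters $\theta,\alpha$ below. The symbol $\delta$ denotes any quantity of the form $Cp^{-c}$. All three may change between occurrences, and $p$ is large. "With high probability" (w.h.p.) means with probability $1-O(p^{-20})$.

If $g$ is $L$-Lipschitz on $SO(p)^N$ in the Frobenius metric, then $\mathbb P(|g-\mathbb Eg|>x)\le2e^{-(p-2)x^2/(24L^2)}$ [16, Theorem 5.17]. Hence w.h.p. all members of a family of $e^{Cm\ell}$ such functions satisfy

$$|g-\mathbb Eg|\le CL\sqrt{m\ell/p}.\tag{1}$$

If $g\ge0$, its mean may be replaced by $(\mathbb Eg^2)^{1/2}$. We also apply (1) to families with $m$ bounded real parameters, through a net of mesh $p^{-50}$. The dependence on such parameters will always be $p^{10}$-Lipschitz.

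## 3. Dictionary Learning with Many Mixed Sources

**Assumption 1.** The density $\theta\in(0,1)$ is fixed, $s=\theta p$, $N\ge2$, and $N/s^2\to\alpha\in[0,\infty)$ as $p\to\infty$. The dictionaries $D^1,\dots,D^N$ are independent and Haar distributed on $SO(p)$. Subject $i$ emits $D^iz$, where the entries of $z$ are independent, standard normal with probability $\theta$ and zero otherwise.

**Definition 2.** Let $\mathscr D$ be the set of invertible $p\times p$ matrices with unit columns. The pooled loss and the distance to the nearest subject are

$$F(D)=\frac1N\sum_{i=1}^N\mathbb E_z\|D^{-1}D^iz\|_1,\qquad \Delta(D)=\min_{i,\Sigma}\|D\Sigma-D^i\|_F,$$

where $\Sigma$ runs over signed permutations.

**Theorem 3.** *Let*

$$\alpha_\theta=\frac{3\pi^2}{32(1+\sqrt\theta)^2}.$$

*Under Assumption 1, the following hold w.h.p.*

*(a) If $\alpha<\alpha_\theta$, every global minimizer of $F$ over $O(p)$ has $\Delta=0$, and every global minimizer over $\mathscr D$ has $\Delta\le C\ell^5/p$.*

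*(b) If $\alpha<\min(\alpha_\theta,2/3)$, every global minimizer over $\mathscr D$ has $\Delta=0$. If $\alpha>2/3$, none has.*

*(c) If $\alpha>4/3$, every global minimizer over $O(p)$ or over $\mathscr D$ has $\Delta\ge c\sqrt p$.*

We note three consequences.

(i) We have $\alpha_\theta\ge2/3$ when $\theta\le(3\pi/8-1)^2\approx0.0317$. For these densities, (b) is a sharp threshold.

(ii) As $\theta\to0$, $\alpha_\theta\to0.925\ldots$. So $\Delta$ passes from nearly $1/p$ to order $\sqrt p$ within a factor of about $1.44$ in $N$.

(iii) By Lemma 5 below, a copy of one subject is at distance $(1-o(1))\sqrt{2p}$ from every other subject. Pooling therefore does not itself produce the closeness on which the regularizer of [1] relies.

**Remark 4.** The loss of [1], with penalty $\lambda\|\cdot\|_1$ and square dictionaries, is continuous on the compact set of matrices with unit columns. Its expectation divided by $\lambda$ increases to $F$ as $\lambda\downarrow0$, where $F=\infty$ on singular matrices. Its global minimizers therefore accumulate only at those of $F$.

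Sections 4–6 prove Theorem 3.

## 4. The Wells and the Background

Let $\xi_j$ be independent, equal to $1/\theta$ with probability $\theta$ and to $0$ otherwise. Define

$$\nu(v)=\mathbb E\Big(\sum_j\xi_jv_j^2\Big)^{1/2},\qquad f(q)=\sum_i\nu(D^{iT}q).$$

Then $\nu$ is a norm with $\sqrt\theta\|v\|\le\nu(v)\le\|v\|$. Up to a positive factor, $F(D)$ equals

$$\mathcal F(D)=\sum_jf(q_j),\qquad [q_1,\dots,q_p]=D^{-T}.$$

Its sublevel sets are compact, so minimizers exist. Put

$$\kappa=\frac{1-\theta}{8\theta},\qquad b=\frac{1-\theta}{s}\sqrt{\frac{3N}2},\qquad c_0=\frac8{3\pi},\qquad k=\lceil p^{1/4}\rceil.$$

An *atom* is a column of $A=[D^1,\dots,D^N]$, and $A_S$ is the submatrix on a set $S$ of atoms.

**Lemma 5.** *W.h.p., $\|A_S^TA_S-I\|\le C_0\sqrt{|S|\ell/p}$ whenever $|S|\le p/\ell$, for a constant $C_0$. With $\tau=(8C_0+50)\sqrt{\ell/p}$, distinct atoms have inner product at most $\tau/4$ in modulus. For every unit $q$, the set $S=\{a:|\langle a,q\rangle|>\tau\}$ satisfies $\|A_S\|^2\le2$.*

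*Proof.* For unit $x$, $\|Ax\|$ is 1-Lipschitz with mean square 1. Applying (1) to sparse $x$ gives the first claim, which implies the second. It also gives $\|A_S\|^2\le2$ for $|S|\le\lceil2/\tau^2\rceil$. If that many atoms had $|\langle a,q\rangle|>\tau$, they would give $\|A_S^Tq\|^2>2$, a contradiction. □

### 4.1. The Background

Fix a smooth even $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Set $\chi(x)=x^2\chi_0(x/\tau)$ and $h=\chi^2$. Then $h(x)=x^4$ for $|x|\le\tau$, and $|h^{(m)}(x)|\le C\min(|x|,\tau)^{4-m}$ for $m\le3$. On the unit ball define

$$P(v)=\kappa\sum_jh(v_j),\qquad Z(q)=\sum_i\big(P(D^{iT}q)-\mathbb EP(D^{iT}q)\big).$$

The function $P$, its gradient, and its Hessian are $O(\tau^2)$. For a matrix $U$, write $Z(U)=\sum_jZ(u_j)$.

Second moments are computed from the untruncated field

$$\bar Z(q)=\kappa\sum_i\Big(\|D^{iT}q\|_4^4-\frac{3\|q\|^4}{p+2}\Big)=\langle\mathcal T,q^{\otimes4}\rangle.$$

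A uniform unit vector has $\|v\|_\infty<\tau$ with probability $1-O(p^{-100})$. Hence, at $O(p)$ fixed points of the sphere, replacing $Z$ by $\bar Z$ changes second moments of values and tangential derivatives by $O(p^{-50})$.

The polynomial $\bar Z$ is harmonic, so $\mathcal T$ is a traceless symmetric tensor. These tensors form an irreducible representation of $SO(p)$ of dimension $\binom{p+3}4-\binom{p+1}2$. Also $\mathbb E\|\mathcal T\|_F^2=N\kappa^2p(p-1)/(p+2)$. Thus $\mathcal T$ is centered with covariance $\varsigma^2\Pi$, where $\Pi$ projects onto that space and

$$\varsigma^2=\frac{b^2}{4p}\,(1+O(1/p)).\tag{2}$$

Given a subject $i$, let $G$ be the matrix with zero diagonal and $G_{lj}=\langle d^i_l,\nabla Z(d^i_j)\rangle$ for $l\ne j$. Let $K=(G-G^T)/2$.

**Lemma 6.** *W.h.p. the following hold for all $i$.*

*(a) $\|\nabla Z\|\le Cb\ell^{3/2}$ on the unit ball. The second derivative of $Z$ along any unit-speed great circle is at most $\ell^2$ in modulus.*

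*(b) $|Z(D^ix)|\le\ell^2\sqrt{m/p}$ for all $m$ and all $m$-sparse $x$ in the unit ball.*

*(c) $|G_{lj}|\le\ell^2/\sqrt p$, $\|G\|\le\ell^2$, $\|Ge_j\|=b+O(\delta)$, and $\|Ke_j\|=b/\sqrt2+O(\delta)$.*

*(d) For all $u$, $\langle Ge_j,u\rangle\le(b+\delta)\nu(u)$ and $\langle Ke_j,u\rangle\le(b/\sqrt2+\delta)\nu(u)$.*

*Proof.* (a) For unit $u$, the variable $\langle u,\nabla Z(q)\rangle$ is centered and $C\tau^2\sqrt N$-Lipschitz. Apply (1) with $m=2p$.

For orthonormal $q,u$, the second derivative is a sum over $i$ of $y^T\nabla^2P(v)y-v^T\nabla P(v)$, with $v=D^{iT}q$ and $y=D^{iT}u$. Given $v$, the vector $y$ is uniform on the unit sphere of $v^\perp$, and the summand is $C\tau^2$-Lipschitz in $y$. Its conditional mean is

$$\kappa\sum_j\Big[\frac{(1-v_j^2)h''(v_j)}{p-1}-v_jh'(v_j)\Big],$$

which is centered and $C\tau^2$-Lipschitz in $v$. Apply concentration first to the $y$'s and then to the $v$'s.

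(b) Subject $i$ contributes $O(\tau^2)$. Condition on $D^i$ and apply (1) to the other subjects.

(c) Condition on $D^i$ and choose coordinates in which $D^i=I$. Since $\nabla P(e_j)=0$, the matrix $G$ is the off-diagonal part of $\kappa\sum_{n\ne i}D^nh'(D^n)^T$. It is centered.

For unit $x,y$, the variable $x^Th'(D^n)y$ is centered and $C\tau^2$-Lipschitz. A $1/4$-net gives $\|h'(D^n)\|\le C\tau^2$ except with probability $e^{-p}$. Replace each $h'(D^n)$ by its Euclidean projection onto this operator-norm ball. This changes $G$ with probability at most $Ne^{-p}$ and makes it $C\ell$-Lipschitz in the Frobenius norm.

By (1), it remains to compute second moments, for which we use $\bar Z$. Omitting subject $i$ changes $b$ by $O(1/p)$. The entry $G_{lj}$ pairs $\mathcal T$ with the tensor of $4x_j^3x_l$. This tensor has squared norm 4, and $\Pi$ removes only $O(1/p)$ of it, because its trace is bounded and $\|\mathrm{sym}(I\otimes B)\|_F^2\ge p\|B\|_F^2/6$ for symmetric $B$. The entries $K_{lj}$, $l<j$, pair $\mathcal T$ with the tensors of $2(x_j^3x_l-x_jx_l^3)$. These are traceless, mutually orthogonal, and of squared norm 2. Now use (2).

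(d) Write a unit $u$ as $u'+u''$, where $u'$ keeps the entries of modulus above $p^{-1/6}$. Then $\|u'\|_1\le p^{1/6}$, so $u'$ contributes at most $\delta$ by (c). The inequality $|\sqrt X-\sqrt{\mathbb EX}|\le|X-\mathbb EX|/\sqrt{\mathbb EX}$ gives $\nu(u)\ge\nu(u'')\ge\|u''\|-Cp^{-1/6}$. Finish with Cauchy–Schwarz. □

### 4.2. The Wells

For unit $q$, let $a(q)$ be a nearest signed atom and $t(q)=\|q-a(q)\|$. Let $w(q)$ be the distance from $q$ to $\{Ax:\|x\|_0\le k,\ \|x\|\le2\}$. Both distances are 1-Lipschitz, and $w\le t$.

**Lemma 7.** *There is a number $f_0$ such that w.h.p. $W=f+Z-f_0$ satisfies, for every unit $q$,*

$$(1-\sqrt\theta)w(q)-\delta\le W(q)\le(1-\theta)t+\delta,\tag{3}$$

$$W(q)-W(a)=(1-\theta)\,\nu(D^{iT}(q-a))+O(t^2+\delta t),\tag{4}$$

$$W(q)-W(a)\ge ct.\tag{5}$$

*Here $t=t(q)$, $a=a(q)$, and $i$ is the subject of $a$.*

*Proof. Step 1: the smooth part.* Let $\sigma$ be smooth, compactly supported, and equal to $\sqrt{1+y}$ for $|y|\le1/2$. Put

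$$Y(x)=\sum_j(\xi_j-1)x_j,\qquad \Phi(x)=1-\mathbb E\sigma(Y(x)).$$

If $Y_j$ is the sum with term $j$ omitted, averaging over $\xi_j$ gives

$$\partial_j\Phi(x)=-8\kappa x_j\int_0^1\mathbb E\sigma''\big(Y_j+(\omega/\theta-1)x_j\big)\,d\omega.\tag{6}$$

Suppose $\|x\|_1\le1$ and $\|x\|_\infty\le4\tau^2$. The argument of $\sigma''$ then has mean and second moment $O(\tau^2)$, and $\sigma''(0)=-1/4$. So $\partial_j(\Phi-\kappa\|x\|^2)=x_jg_j$, where $g_j=O(\tau^2)$, $\partial_jg_j=O(1)$, and $\partial_lg_j=O(|x_l|)$ for $l\ne j$.

By the chain rule, $R(v)=\Phi(\chi(v))-P(v)$ has gradient and Hessian $O(\tau^4)$ on the unit ball. As in Lemma 6(a), the centered sum $Z_R(q)$ of the $R(D^{iT}q)$ is w.h.p. $\delta$-Lipschitz. It vanishes at 0, so it is also bounded by $\delta$. Set $\psi(v)=\nu(v)-1+\Phi(\chi(v))$ and choose $f_0$ so that, on the sphere,

$$W(q)=1-\sqrt\theta+\sum_i\psi(D^{iT}q)-Z_R(q).$$

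*Step 2: large coordinates.* For unit $v$, let $\mathcal E(v)=\sum_jv_j^2\mathbf 1\{|v_j|>\tau\}$. Split $v^2=x+y$, where $y$ keeps the entries above $2/k$. On the simplex $\{y\ge0,\|y\|_1\le1\}$ define the convex function $\Gamma(y)=1-\mathbb E\sqrt{1+Y(y)}$. It satisfies $0\le\Gamma(y)\le\|y\|_1$. We claim that

$$\psi(v)=-\Gamma(y)+O(\delta\,\mathcal E(v)+p^{-100}).\tag{7}$$

By Hoeffding's inequality, $|Y(x)|\le\delta$ except with probability $e^{-p^c}$. On this event,

$$\sqrt{1+Y(x)+Y(y)}-\sqrt{1+Y(x)}-\sqrt{1+Y(y)}+1=O(\delta\|y\|_1).$$

Indeed, the left side is $O(|Y(x)Y(y)|)$ if $\|y\|_1\le1/4$, and it is always $O(|Y(x)|^{1/2})$. Moreover, (6) gives $|\Phi(x)-\Phi(\chi(v))|\le C\mathcal E(v)/k$. Since $\nu(v)=\mathbb E\sqrt{1+Y(v^2)}$, the claim follows.

Let $y^i$ correspond to $v=D^{iT}q$. Lemma 5 gives $\sum_i\mathcal E(D^{iT}q)\le2$, so

$$W(q)=1-\sqrt\theta-\sum_i\Gamma(y^i)+O(\delta).\tag{8}$$

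The $y^i$ have at most $k$ nonzero entries in total. By Lemma 5, their sum $\bar y=\sum_i\|y^i\|_1$ is at most $1+\delta$. Expanding $\|q-A_SA_S^Tq\|^2$ for the corresponding atoms gives $w(q)^2\le1-\bar y+\delta$.

*Step 3: proof of (3).* Put $\gamma(u)=\Gamma(ue_1)$. Direct calculation gives

$$1-\sqrt\theta-\gamma(1-r^2)=(1-\theta)r+\sqrt\theta\big(\sqrt{1-(1-\theta)r^2}-1\big).$$

This function is concave on $[0,1]$ and lies between $(1-\sqrt\theta)r$ and $(1-\theta)r$.

Convexity gives $\Gamma(y)\le\gamma(\|y\|_1)$ and makes $\gamma$ superadditive. If $\bar y\le1$, then $\sum_i\Gamma(y^i)\le\gamma(\bar y)$. If $\bar y>1$, the sum is at most $\bar y\gamma(1)$ and $w(q)\le\delta$. In both cases (8) gives the lower bound.

Put $\mu=\langle a,q\rangle^2$, so that $t^2/2\le1-\mu\le t^2$. Jensen's inequality gives $\sum_i\Gamma(y^i)\ge\gamma(\mu)-\delta$, and the upper bound follows.

*Step 4: proof of (4).* Conditioning on the $\xi_j$ that belongs to $a$ gives

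$$\nu(D^{iT}q)=\sqrt\theta+(1-\theta)\nu(D^{iT}(q-a))+O(t^2).$$

The functions $\Phi\circ\chi$ and $Z_R$ are $\delta$-Lipschitz, so it remains to treat the other subjects.

Let $v,v'$ be the coordinates of $q,a$ in another subject's dictionary, so $\|v'\|_\infty\le\tau/4$. If $\|v\|_\infty\le\tau$, then $\psi(v)$ is the mean of $(\sum\xi_jv_j^2)^{1/2}-\sigma(Y(v^2))$, and likewise for $v'$. This integrand is $C$-Lipschitz and vanishes unless $|Y(v^2)|>1/2$. Hence $|\psi(v)-\psi(v')|\le p^{-100}t$.

Otherwise $t\ge\tau/2$, and (7) bounds the difference by $C\mathcal E(v)+p^{-90}t$. Each atom $a'$ counted in these $\mathcal E(v)$ has $|\langle a',q\rangle|\le2|\langle a',q-a\rangle|$. By Lemma 5, these $\mathcal E(v)$ sum to at most $8t^2$.

*Step 5: proof of (5).* For $t$ below a small constant, use (4). For larger $t$, note that $1+Y(y)\le1/\theta$, so $\Gamma(y)-c\|y\|^2$ is convex for a small $c$. Comparing with the vertices of the simplex gives

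$$\Gamma(y^i)\le(1-\sqrt\theta-c+c\mu)\|y^i\|_1.$$

Then (8) gives $W(q)\ge ct^2/2-\delta$, while $|W(a)|\le\delta$ by (3). □

## 5. The Background on the Orthogonal Group

### 5.1. Gaussian Comparison

Let $Z^\circ(U)=\sum_j\langle\mathcal N,u_j^{\otimes4}\rangle$, where $\mathcal N$ is an independent centered Gaussian tensor with covariance $\varsigma^2\Pi$. For $U,U'\in O(p)$,

$$d(U,U')^2:=\mathbb E\big(Z^\circ(U)-Z^\circ(U')\big)^2\le2\varsigma^2\sum_j\big(1-\langle u_j,u_j'\rangle^4\big)\le4\varsigma^2\|U-U'\|_F^2.\tag{9}$$

**Lemma 8.** *For any deterministic $p$-Lipschitz function $g$ on $O(p)$,*

$$\big|\mathbb E\max_U(Z-g)(U)-\mathbb E\max_U(Z^\circ-g)(U)\big|\le\delta p.$$

*The same holds for any subset of the subjects, with $\varsigma^2$ reduced in proportion.*

*Proof.* Restrict $U$ to a fine net with $e^{Cp^2\ell}$ points. Let $\partial^i_{lm}$, $l<m$, differentiate along the rotation of atoms $l,m$ of $D^i$. Put

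$$\mathcal L=\frac{\sum(\partial^i_{lm})^2}{4(p+2)},\qquad \mathcal C(X)=\frac{\sum(\partial^i_{lm}X)^2}{4(p+2)}.$$

On functions of $D^{iT}q$, the numerator of $\mathcal L$ is the spherical Laplacian. Thus $\mathcal L\bar Z=-\bar Z$. Up to $O(p^{-50})$, the quantity $(\mathcal L+1)Z(q)$ is $\kappa$ times the sum, over the entries $x$ of $A^Tq$, of

$$\frac{(1-x^2)h''(x)-(p-1)xh'(x)-12x^2}{4(p+2)}+h(x).$$

This vanishes for $|x|\le\tau$ and is $O(\tau^2x^2)$ otherwise. By Lemma 5, $\mathbb E\max_U|(\mathcal L+1)Z(U)|\le C\ell$.

With $V=D^{iT}U$, the derivatives $\partial^i_{lm}Z(U)$ are entries of $\kappa(Vh'(V)^T-h'(V)V^T)$. This matrix is $C\tau^2\sqrt p$-Lipschitz in $D^i$, because $\|h'(V)\|_F\le C\tau^2\sqrt p$. So $\mathcal C(Z(U)-Z(U'))^{1/2}$ is $C\tau^2$-Lipschitz. Its mean square is $d(U,U')^2+O(p^{-40})$, by $\mathcal L\bar Z=-\bar Z$ and integration by parts. Since $d\le C$, (1) with $m=p^2$ gives

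$$\mathbb E\max_{U,U'}\big|\mathcal C(Z(U)-Z(U'))-d(U,U')^2\big|\le C\ell^2/\sqrt p.$$

Now let

$$\Psi(\omega)=\beta^{-1}\,\mathbb E\log\sum_U\exp\big[\beta\big(\sqrt\omega Z+\sqrt{1-\omega}Z^\circ-g\big)(U)\big],$$

and let $\pi_U$ be the normalized summands. Write $Z=-\mathcal LZ+(\mathcal L+1)Z$. Haar and Gaussian integration by parts give

$$\Psi'(\omega)=\frac\beta4\,\mathbb E\sum_{U,U'}\pi_U\pi_{U'}\big[\mathcal C(Z(U)-Z(U'))-d(U,U')^2\big]+\frac{\mathbb E\sum_U\pi_U(\mathcal L+1)Z(U)}{2\sqrt\omega}.$$

The values $\Psi(0)$ and $\Psi(1)$ are within $Cp^2\ell/\beta$ of the two expected maxima. With $\beta=p^{5/4}$, the total error is $O(p^{3/4}\ell^2)$. □

### 5.2. An Inequality for Orthogonal Matrices

If the columns of $U$ were unrelated unit vectors, the next lemma would need the constant 1. Orthogonality lowers it to $c_0$. This is optimal, as the case $x_j=0$ and the quarter-circle law show.

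**Lemma 9.** *Let $\Xi$ be $p\times p$ with independent $N(0,1/p)$ entries. For any fixed vectors $x_j$ of norm at most $p/2$,*

$$\mathbb E\max_{U\in O(p)}\Big[\langle\Xi,U\rangle-c_0\sum_j\|u_j-x_j\|\Big]\le C\ell\sqrt p.$$

*Proof.* We first show that, for any $\Lambda$ with singular values $\lambda_j$,

$$\mathbb E\|\Xi+\Lambda\|_*\le\sum_j\sqrt{c_0^2+\lambda_j^2}+C\ell\sqrt p.\tag{10}$$

Take $\Lambda$ diagonal and $M=\Xi+\Lambda$. We have

$$\|M\|_*=\frac1\pi\int_0^\infty\log\det(I+M^TM/\eta^2)\,d\eta.$$

If $\zeta$ is a circular complex Gaussian with $\mathbb E|\zeta|^2=1/p$, then

$$\mathbb E\det(\eta^2I+M^TM)=\mathbb E\prod_j\big(\lambda_j^2+|\eta+\zeta|^2\big).$$

This is a duality of a familiar type (cf. [17]). To verify it, expand the left side in squared minors of $M$. On both sides the coefficient of $\prod_{j\in S}\lambda_j^2$ is $\sum_r\binom nr^2r!\,p^{-r}\eta^{2(n-r)}$, where $n=p-|S|$.

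Define

$$J(\lambda,\eta)=\max_{v\ge0}\Big[\log\frac{\lambda^2+(\eta+v)^2}{\eta^2}-v^2\Big],\qquad \varphi(\lambda)=\frac1\pi\int_0^\infty J(\lambda,\eta)\,d\eta.$$

With $\omega=\sqrt{1-1/p}$ we have $\mathbb Ee^{\omega^2p|\zeta|^2}=p$. Jensen's inequality and the choice $v=\omega|\zeta|$ give

$$\mathbb E\log\det(I+M^TM/\eta^2)\le\sum_jJ(\omega\lambda_j,\omega\eta)+\ell.$$

The same bound holds with $p/\eta^2$ in place of $\ell$, by concavity of $\log\det$ and the choice $v=0$. Use the first bound for $\eta\le\sqrt p$ and the second beyond. This gives $\mathbb E\|M\|_*\le\omega^{-1}\sum_j\varphi(\omega\lambda_j)+C\ell\sqrt p$. For (10) it suffices to prove $\varphi(\lambda)^2\le c_0^2+\lambda^2$.

At the maximizer in $J$, put $y^2=\lambda^2+(\eta+v)^2$. Stationarity reads $\eta=\sqrt{y^2-\lambda^2}\,(1-y^{-2})$, which has a unique solution $y>\max(1,\lambda)$. Also $\partial_\eta J=2v-2/\eta$ and $\partial J/\partial(\lambda^2)=y^{-2}$. Integrating by parts,

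$$\varphi(0)=\frac2\pi\int_1^\infty(y^{-2}+y^{-4})\,dy=c_0,\qquad \frac{d\varphi}{d(\lambda^2)}=\frac2\pi\int_{\max(1,\lambda)}^\infty\frac{\sqrt{y^2-\lambda^2}\,(y^2-1)}{y^5}\,dy.$$

The derivative is at most $c_0/2$. For $\lambda\le1$ we get $\varphi^2\le c_0^2(1+\lambda^2/2)^2\le c_0^2+\lambda^2$, since $c_0^2<4/5$.

For $\lambda\ge1$ the derivative equals $1/(2\lambda)-1/(8\lambda^3)$. Moreover $0\le J-\log(1+\lambda^2/\eta^2)\le1/(\lambda^2+\eta^2)$, so $\varphi(\lambda)-\lambda\to0$ at infinity. Hence $\varphi=\lambda+1/(4\lambda)$, and $\varphi^2\le\lambda^2+9/16<\lambda^2+c_0^2$. This proves (10).

To deduce the lemma, replace $\|u_j-x_j\|$ by $\frac12(r_j+\|u_j-x_j\|^2/r_j)$ and also maximize over $r_j\in\{1/p,2/p,\dots,p\}$. This changes the maximum by at most 1. By Gaussian concentration, moving the maximum over $(r_j)$ outside the expectation costs $C\sqrt{p\ell}$.

Fix $(r_j)$, let $U$ be the random maximizer, and let $B=\mathbb EU$ have singular values $\beta_j\le1$. The expected penalty is at least

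$$c_0\sum_j\big(\mathbb E\|u_j-x_j\|^2\big)^{1/2}\ge c_0\sum_j\sqrt{(I-B^TB)_{jj}}\ge c_0\sum_j\sqrt{1-\beta_j^2}.$$

If $\Lambda$ has the singular vectors of $B$, then $\mathbb E\langle\Xi,U\rangle\le\mathbb E\|\Xi+\Lambda\|_*-\sum_j\lambda_j\beta_j$. Apply (10) and the identity $\inf_{\lambda\ge0}(\sqrt{c_0^2+\lambda^2}-\lambda\beta)=c_0\sqrt{1-\beta^2}$. □

### 5.3. Bounds Far from and Near a Subject

**Proposition 10.** *W.h.p., every $U\in O(p)$ satisfies*

$$Z(U)\le c_0b\sum_jw(u_j)+\delta p.\tag{11}$$

*If $\alpha>4/3$, then w.h.p. some $U\in O(p)$ satisfies*

$$Z(U)\ge(1-\theta)\sqrt p\,\|U-D^1\|_F+cp.\tag{12}$$

*Proof.* The contribution of any $pk$ subjects to $Z(U)$ is $C\tau^2p\sqrt k$-Lipschitz. By (1) with $m=p^2$, it is at most $\delta p$ for all $U$ and all sets of at most $pk$ subjects.

Fix $k$-sparse vectors $x_1,\dots,x_p$ of norm at most 2. Condition on the subjects that they involve, and let $Z'$ be the contribution of the others. Consider

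$$M=\max_U\Big[Z'(U)-c_0b\sum_j\|u_j-Ax_j\|\Big].$$

The Sudakov–Fernique inequality says that, of two Gaussian fields with equal means, the one with larger mean square increments has the larger expected maximum [14]. By Lemma 8 and (9), we may therefore bound $\mathbb EM$ by replacing $Z'(U)$ with $2\varsigma\sqrt p\,\langle\Xi,U\rangle$, at a cost $\delta p$. Then (2) and Lemma 9 give $\mathbb EM\le\delta p$.

The variable $M$ is $C\ell\sqrt p$-Lipschitz in the remaining subjects, and a net of tuples $(x_j)$ has $e^{Cpk\ell}$ points. So w.h.p. $M\le\delta p$ for all tuples, which proves (11).

For (12), condition on $D^1$ and take $D^1=I$. This subject contributes $O(\ell)$ to $Z(U)$. By Lemma 8 and concentration, it suffices to bound the Gaussian expected maximum from below.

Let $K^\circ$ be the analogue of $K$ for $Z^\circ$. Its entries above the diagonal are independent $N(0,2\varsigma^2)$, so $\mathbb E\|K^\circ\|_F^2=(b^2/2+o(1))p$. Along $U=e^{\epsilon K^\circ}$, the derivative of $Z^\circ$ at $\epsilon=0$ is $\|K^\circ\|_F^2$. The second derivative is bounded by $Cp\|K^\circ\|^2$ times the norm of $\mathcal N$ as a multilinear form. Both norms have bounded moments, by a net argument. Since $\|U-I\|_F\le\epsilon\|K^\circ\|_F$,

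$$\frac1p\,\mathbb E\big[Z^\circ(U)-(1-\theta)\sqrt p\,\|U-I\|_F\big]\ge\frac{\epsilon b}{\sqrt2}\Big(\frac b{\sqrt2}-(1-\theta)\Big)-C\epsilon^2-o(1).$$

If $\alpha>4/3$, this is at least $c$ for a small fixed $\epsilon$. □

Near a subject, the additive error in (11) can be removed.

**Proposition 11.** *Put $r=\ell^{-10}$. On the event of Lemma 6, if $U\in O(p)$ and $T=\sum_j\|u_j-d_j^i\|\le p\ell^{-50}$, then*

$$Z(U)-Z(D^i)\le\frac b{\sqrt2}\sum_j\min\big\{\nu(D^{iT}(u_j-d^i_j)),\,r\big\}+\frac{CT}{\ell^2}.$$

*Proof.* Take $D^i=I$ and $E=U-I$. Let $J=\{j:\|Ee_j\|>r\}$, so $|J|\le T/r$. Let $B$ index the $\lceil\ell^8\rceil|J|$ longest columns of $E$. Then $\ell^2\sqrt{|B|/p}\le2\ell^{-14}$.

For $j\in J$, let $n_j$ be the norm of $u_j$ outside the coordinates $B$. The two off-diagonal blocks of an orthogonal matrix have equal Frobenius norms. So, if $J$ is nonempty,

$$\sum_{j\in J}n_j^2\le\sum_{j\notin B}\|Ee_j\|^2\le T^2/|B|,\qquad\text{and hence}\qquad\sum_{j\in J}n_j\le T/\ell^4.$$

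By Lemma 6, for $j\in J$ each of $Z(u_j)$, $Z(e_j)$, $\langle Ge_j,Ee_j\rangle$, and $\langle Ke_j,Ee_j\rangle$ is $O(\ell^2n_j+\ell^{-14})$. These terms sum to $O(T/\ell^2)$. Taylor expansion for $j\notin J$ now gives

$$Z(U)-Z(I)=\sum_{j\notin J}\langle Ke_j,Ee_j\rangle+\langle G-K,E\rangle+O(T/\ell^2).$$

Lemma 6(d) bounds the sum. The $J\times J$ block of the symmetric matrix $G-K$ contributes $O(T\ell^{-14})$, by the entry bound. Let $H$ be $G-K$ with this block set to zero, and let $E_{J^c}$ consist of the columns of $E$ outside $J$. Since $E+E^T=-E^TE$,

$$|\langle H,E\rangle|=\tfrac12|\mathrm{tr}(EHE^T)|\le C\ell^2\|E\|_F\|E_{J^c}\|_F\le C\ell^2\sqrt r\,T\le CT/\ell^2.\qquad\square$$

## 6. The Global Minimizers

It remains to exclude dictionaries assembled from the atoms of several subjects.

**Lemma 12.** *W.h.p. the following holds. Let $B$ have $p$ signed atoms as columns, and let $p-m$ be the largest number of distinct atoms of one subject among them. Then $\|B-U\|_F^2\ge cm/\ell$ for every $U\in O(p)$.*

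*Proof.* Let $m\ge1$, and let $S$ be the set of atoms used. Since $\|B-U\|_F^2\ge p-\operatorname{rank}B$, we may assume $|S|\ge p-m/2$.

Split $S$ by a fixed rule into sets $S_1,S_2$ with no subject in common and $|S_1||S_2|\ge pm/36$. If the most used subject holds at least a third of $S$, take its atoms as $S_1$. Otherwise add subjects to $S_1$ until it holds at least a third.

Given the subjects of $S_1$, the variable $X=\|A_{S_1}^TA_{S_2}\|_F$ is $\|A_{S_1}\|$-Lipschitz, and $\mathbb EX^2\ge m/36$. Thus

$$\mathbb P\big(X\le\sqrt m/12,\ \|A_{S_1}\|^2\le C\ell\big)\le2e^{-cpm/\ell}.$$

There are at most $e^{Cm\ell}$ sets $S$ with a given $m$. Also, Lemma 5 gives $\|A_{S_1}\|^2\le C\ell$, by cutting $S_1$ into $O(\ell)$ blocks. So w.h.p. $X>\sqrt m/12$ for all $S$. Orthogonality of $U$ gives $X\le(\|A_{S_1}\|+1)\|B-U\|_F$, and the claim follows. □

*Proof of Theorem 3.* Work on the events above, and let $D$ be a global minimizer over $\mathscr D$ or $O(p)$. Since $\langle q_j,d_j\rangle=1$, we have $\|q_j\|\ge1$. Put

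$$\hat q_j=q_j/\|q_j\|,\qquad \rho=\sum_j(\|q_j\|-1),\qquad a_j=a(\hat q_j),\qquad \bar t=\sum_jt(\hat q_j).$$

Let $U$ be the orthogonal polar factor of $\hat Q=[\hat q_1,\dots,\hat q_p]$. Hadamard's inequality for $D$ gives $|\det\hat Q|\ge e^{-\rho}$. The singular values $\sigma_j$ of $\hat Q$ have $\sum\sigma_j^2=p$, so $\sum(\sigma_j-1)^2\le-2\sum\log\sigma_j$. Also $\|\hat q_j-d_j\|^2=2-2/\|q_j\|$. Therefore

$$\|\hat Q-U\|_F^2\le2\rho,\qquad\|\hat Q-D\|_F^2\le2\rho.\tag{13}$$

Apply Lemma 12 to $[a_1,\dots,a_p]$. After a signed permutation of $D$, there is a subject $i$ with $a_j=d_j^i$ for all but $m\le C\ell(\bar t+\rho)$ indices. In particular,

$$\sum_j\|\hat q_j-d_j^i\|\le C\ell(\bar t+\rho).\tag{14}$$

Set $\mathcal W=\sum_j(W(\hat q_j)-W(a_j))$ and $\mathcal Z=Z(\hat Q)-Z(D^i)$. By (5), $\mathcal W\ge c\bar t$. We also have $f(q_j)\ge f(\hat q_j)+\sqrt\theta N(\|q_j\|-1)$, and $|W|\le\delta$ at atoms. Hence $\mathcal F(D)\le\mathcal F(D^i)$ implies

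$$\sqrt\theta N\rho+\mathcal W\le\mathcal Z+o(\bar t+\rho).\tag{15}$$

*Few subjects.* If $N\le p^{3/2}$, then $b\le\delta$. Lemma 6(a) and (14) give $\mathcal Z=o(\bar t+\rho)$. So (15) forces $\bar t=\rho=0$, and $D=D^i$.

From now on let $N>p^{3/2}$. By (13), exchanging $\hat Q$, $U$, and $D$ in a sum of $O(\ell^2)$-Lipschitz functions of single columns costs at most

$$C\ell^2\sqrt{p\rho}\le o(N\rho)+\ell^5p/N.\tag{16}$$

If $D\in O(p)$, this cost is zero.

*Part (a).* By (11), (3), and Lemma 6(b),

$$\mathcal Z\le\frac{c_0b}{1-\sqrt\theta}\,\mathcal W+o(N\rho)+\delta p.$$

The coefficient of $\mathcal W$ tends to $\sqrt{\alpha/\alpha_\theta}<1$. So (15) gives $\bar t+N\rho\le\delta p$.

By (13) and (14), Proposition 11 now applies to $U$. Transfer it to $\hat Q$ using (16). The $m$ exceptional indices and the term $CT/\ell^2$ contribute $o(\bar t+\rho)$. For every other index,

$$(1-\theta)\min\{\nu(D^{iT}(\hat q_j-a_j)),r\}\le(1+o(1))(W(\hat q_j)-W(a_j)),$$

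by (4) if $t(\hat q_j)\le1/\ell$ and by (5) otherwise. Hence

$$\mathcal Z\le\big(\sqrt{3\alpha/4}+o(1)\big)\mathcal W+o(N\rho)+\ell^5p/N.$$

Since $\alpha<\alpha_\theta<4/3$, (15) gives $\bar t+N\rho\le C\ell^5p/N$. Then $m<1$, so $m=0$, and

$$\|D-D^i\|_F\le\bar t+\sqrt{2\rho}\le C\ell^5p/N.$$

Over $O(p)$ the term $\ell^5p/N$ is absent, so $D=D^i$. This proves (a) over $O(p)$, and over $\mathscr D$ when $\alpha>0$. The case $\alpha=0$ is covered by (b).

*Part (b).* Let $\alpha<\min(\alpha_\theta,2/3)$. We have just shown that $m=0$ and $\bar t\le\delta$. Lemma 6(a), Lemma 6(d), and (4) give $\mathcal Z\le(\sqrt{3\alpha/2}+o(1))\mathcal W$. So (15) forces $\bar t=\rho=0$, and $D=D^i$.

Now let $\alpha>2/3$. Take any $i$ and coordinates with $D^i=I$. Put $g=Ge_1/\|Ge_1\|$ and $Q=I+\epsilon ge_1^T$. The columns of $Q^{-T}=I-\epsilon e_1g^T$ have norm $1+O(\epsilon^2)$, so normalizing them has no first-order effect on $\mathcal F$. By (4) and Lemma 6(c), the right derivative of $\mathcal F$ at $\epsilon=0$ is at most $1-\theta-b+\delta<0$. Thus $D^i$ is not even a local minimizer over $\mathscr D$.

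*Part (c).* By (12) and the upper bound in (3), some orthogonal matrix has $\mathcal F\le pf_0-cp$, and hence so does $D$. On the other hand, (11), (13), and the bounds $W\ge-\delta$ and $w\le t$ give

$$\mathcal F(D)\ge pf_0+\sqrt\theta N\rho-C\ell^2\sqrt{p\rho}-c_0b\sum_jt(d_j)-\delta p.$$

With (16), this yields $\sum_jt(d_j)\ge cp$. By Cauchy–Schwarz, $\Delta(D)\ge c\sqrt p$. □

## 7. Conclusion

For unrelated subjects, the optimal pooled dictionary remains a copy of one subject's dictionary until the number of subjects is of order $s^2$. For small densities, exact copying among complete dictionaries ends at a sharp threshold, and near-perfect copying continues beyond it.

We have located the end of near-perfect copying only within $\alpha_\theta\le\alpha\le4/3$. The theorem concerns the population loss at a fixed density. It does not cover finite samples, correlated subjects, or overcomplete dictionaries.
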